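# Exact stability bounds for competition between symmetrically coupled winner-take-all circuits

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Winner-take-all (WTA) circuits can compete over long distances if excitatory relay neurons carry their summed activity to one another's inhibitory neurons. Rutishauser, Slotine and Douglas (2012) proposed this design, together with sufficient conditions for its stability. We give necessary and sufficient conditions for the nonlinear circuit with self-excitation $\alpha>1$, symmetric coupling, and zero thresholds in the relay and inhibitory units. When all time constants are equal, every nonnegative trajectory converges for every constant input if and only if $\alpha<3/2$, each local loop gain exceeds $\alpha-1$, and the largest eigenvalue of the matrix of loop gains is below $2(2-\alpha)^2$. The number of modules, their sizes and the coupling graph are arbitrary. We prove a corresponding exact criterion for relay chains of any length, with arbitrary time constants shared by the modules. For generic inputs, convergence persists under small positive thresholds, and one further inequality decides whether two modules exclude each other from almost every initial state. The earlier conditions turn out to be neither necessary nor sufficient.

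## 2 Introduction

Shared inhibition lets excitatory neurons compete, and is the basis of many models of cortical selection (Amari & Arbib, 1977; Hahnloser, Seung, & Slotine, 2003). Since inhibitory axons are short, competition over a large region must involve several inhibitory neurons. Rutishauser, Slotine and Douglas (2012) achieved this by giving each WTA module an excitatory interconnect unit. This unit sums the local activity with weight $\beta_2$. It drives the local inhibitory unit with weight $\beta_3$ and remote ones with weight $\beta_4$, and inhibition returns with weight $\beta_1$. Their main result states that

$$1<\alpha<2\sqrt{\beta_1\beta_2\beta_3},\qquad \beta_1\beta_2\beta_3<1,\qquad 0<\beta_4<1-\alpha/2 \tag{1}$$

ensures stability and hard competition, and that stability survives the addition of further modules.

The derivation of (1) sets the interconnect unit to its steady state, which removes one lag from the inhibitory loop. It also uses the Jacobian of a single pattern of active units. The general theory of rate networks does not close these gaps. The energy method of Hahnloser et al. (2003) needs a symmetric weight matrix, which here means instantaneous inhibition. Recent global results for asymmetric networks (Nozari & Cortés, 2021; Betteti et al., 2025; Retnaraj et al., 2026) certify a unique equilibrium, whereas a hard WTA has several.

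In this paper we keep every lag and allow the excitatory units to switch on and off. For symmetric coupling and zero thresholds along the inhibitory pathway, we determine exactly when all trajectories converge (Theorem 1). For generic inputs we then determine which modules compete, and extend convergence to small positive thresholds (Theorem 2).

## 3 Results

The analysis compares the network with a single linear loop. Such a loop starts to oscillate when its gain reaches a critical value $\Lambda$. We show that $\Lambda$ is a convex function of the self-excitation. A tangent to this function then yields a Lyapunov function for the whole nonlinear network, valid until the largest collective loop gain reaches $\Lambda$.

### 3.1 Connectivity and dynamics – coupled WTAs

There are $n$ excitatory units $x_i$, partitioned into $M$ nonempty modules. Let $P_{mi}=1$ if unit $i$ belongs to module $m$, and $P_{mi}=0$ otherwise. The inhibitory pathway has $r\ge2$ stages: interconnect units $z_1,\dots,z_{r-1}\in\mathbb R^M$, followed by inhibitory units $y\in\mathbb R^M$. We call all of these *relay units*. With $f(u)=\max(0,u)$ and time measured in excitatory time constants,

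$$
\begin{aligned}
\dot x+x&=f(b+\alpha x-\beta_1P^Ty),\\
\tau_1\dot z_1+z_1&=f(\beta_2Px-T_1),\\
\tau_j\dot z_j+z_j&=f(z_{j-1}-T_j)\qquad(1<j<r),\\
\tau_r\dot y+y&=f(Bz_{r-1}-T_r).
\end{aligned}\tag{2}
$$

Here $b\in\mathbb R^n$ is the constant input minus the excitatory thresholds, the vectors $T_j\ge0$ are the relay thresholds, and $\beta_1,\beta_2,\tau_j>0$. Throughout, $\alpha>1$ and $B$ is symmetric with nonnegative entries. Initial states lie in the nonnegative orthant, which is forward invariant. The circuit of Rutishauser et al. (2012) has $r=2$, $B_{mm}=\beta_3$, and $B_{ml}=\beta_4$ for coupled modules.

We write

$$a=\alpha-1,\qquad K=\beta_1\beta_2P^TBP,\qquad \mu=\sum_{j=1}^r\tau_j,\qquad Q(s)=\prod_{j=1}^r(1+\tau_js).$$

Thus $K_{ij}$ is the gain of the inhibitory pathway from unit $j$ to unit $i$, and $\mu$ is its total lag.

### 3.2 Connectivity and dynamics – single loop

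With zero relay thresholds, one excitatory unit with input $1$ and loop gain $\lambda$ obeys

$$\dot X+X=f(1+\alpha X-\lambda Z_r),\qquad \tau_j\dot Z_j+Z_j=Z_{j-1},\qquad Z_0=X. \tag{3}$$

While the unit is active, the characteristic polynomial is a multiple of

$$p_\lambda(s)=(s-a)Q(s)+\lambda .$$

For $a\mu<1$ we define the critical gain

$$\Lambda(a)=\sqrt{a^2+\omega_a^2}\;|Q(i\omega_a)|,\qquad\text{where }\omega_a>0\text{ solves }\ \sum_j\arctan(\tau_j\omega_a)=\arctan\frac{\omega_a}{a}. \tag{4}$$

Existence and uniqueness of $\omega_a$ are shown below. For $r=2$,

$$\Lambda(a)=\Big(\frac1{\tau_1}+\frac1{\tau_2}\Big)(1-a\tau_1)(1-a\tau_2). \tag{5}$$

### 3.3 Stability analysis

The conditions to be established are

$$a\mu<1,\qquad a<\min_iK_{ii},\qquad \lambda_{\max}(K)<\Lambda(a). \tag{6}$$

There are five steps: i) a frequency bound for one loop, ii) a Lyapunov function for the network, iii) convergence, iv) necessity of (6), and v) identification of the winners. Section 3.3.6 collects the conclusions. Three standard tools are stated in the Appendix.

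#### 3.3.1 The critical gain of one loop

**Lemma 1.** *If $a\mu<1$, there is $\eta\in[0,\mu]$ such that*

$$\psi(\omega):=-\frac1\omega\operatorname{Im}\frac{1+i\eta\omega}{Q(i\omega)}\qquad\text{satisfies}\qquad|\psi(\omega)|\le\frac{1-a\eta}{\Lambda(a)}\quad\text{for all }\omega\neq0 .$$

*Proof.* Since $\psi$ is even, take $\omega>0$. Put $\xi=\omega^2$ and write $Q(i\omega)=U(\xi)+i\omega V(\xi)$ with real polynomials $U,V$. The phase of $Q(i\omega)$ is $\theta(\omega)=\sum_j\arctan(\tau_j\omega)$. Let $J=(0,\xi_1)$ be the interval on which $\theta<\pi$, with $\xi_1=\infty$ if $r=2$. On $J$ we have $V>0$, and we set

$$A=U/V=\omega\cot\theta,\qquad L=|Q(i\omega)|^2/V .$$

For real $u$ and $\xi\in J$, multiplying out gives

$$(i\omega-u)Q(i\omega)\ \text{ is real if and only if } u=A(\xi),\text{ and it then equals }-L(\xi). \tag{7}$$

*Step 1: $A$ is decreasing and concave.* We use the partial fraction expansion of Foster (1924). The polynomial $V$ has degree $\lfloor(r-1)/2\rfloor$, and it has that many positive zeros $\xi_k$, located where $\theta=k\pi$. The residue of $A$ at $\xi_k$ is $2\xi_k/\theta'(\sqrt{\xi_k})>0$. Hence

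$$A(\xi)=\gamma_0-\gamma_1\xi+\sum_k\frac{c_k}{\xi-\xi_k},\qquad c_k>0 .$$

The leading coefficients give $\gamma_1>0$ for even $r$ and $\gamma_1=0$ for odd $r$. So on $J$ the function $A$ is concave, has negative derivative, and falls from $1/\mu$ to $-\infty$. Its inverse $\xi(u)$ is smooth, decreasing and concave on $u<1/\mu$.

The equation for $\omega_a$ in (4) says that $\omega_a^2=\xi(a)$. By (7), the function $\Lambda(u):=L(\xi(u))$ extends (4) to all $u<1/\mu$.

*Step 2: $\Lambda$ is convex and nonincreasing.* For $r=2$ we have $U=1-\tau_1\tau_2\xi$ and $V=\mu$. This gives (5), from which the claim follows.

For $r>2$ we use induction. Write $Q=(1+\tau s)\tilde Q$, and mark the quantities of the shorter chain with a tilde. At $s=i\omega$ with $\xi=\xi(u)$,

$$(s-u)(1+\tau s)=(1-u\tau)(s-\tilde u),\qquad \tilde u=\frac{u+\tau\xi(u)}{1-u\tau},$$

and $1-u\tau>0$. Since $J\subset\tilde J$, we may apply (7) to both chains. This yields $\tilde u=\tilde A(\xi)$ and

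$$\Lambda(u)=(1-u\tau)\,\tilde\Lambda\!\left(\frac{u+\tau\xi(u)}{1-u\tau}\right). \tag{8}$$

By induction, $\tilde\Lambda$ is a supremum of affine functions $g_0-g_1\tilde u$ with $g_1\ge0$. Therefore $\Lambda$ is the supremum of the functions

$$g_0(1-u\tau)-g_1\big(u+\tau\xi(u)\big),$$

each of which is convex by Step 1. Equation (8) also reads $L=(1-\tau A)\tilde L$, a product of positive nondecreasing functions of $\xi$. So $\Lambda$ is nonincreasing in $u$.

*Step 3: $-\Lambda'(0)\le\mu\Lambda(0)$.* Along the curve $\omega^2=\xi(u)$ we have $\theta+\arctan(u/\omega)=\pi/2$ and $\Lambda^2=(u^2+\omega^2)|Q(i\omega)|^2$. Differentiate both at $u=0$ and put $t_j=\tau_j\omega$. This gives

$$-\frac{\Lambda'(0)}{\Lambda(0)}=\frac{1+\sum_jt_j^2/(1+t_j^2)}{\omega\sum_jt_j/(1+t_j^2)} .$$

As $\mu\omega=\sum_j t_j$, the claim is equivalent to

$$\sum_{j<k}t_jt_k\Big(\frac1{1+t_j^2}+\frac1{1+t_k^2}\Big)\ge1 .$$

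Since $\sum_j\arctan t_j=\pi/2$, each product $t_jt_k$ is at most $1$, so each bracket is at least $1$. It remains to show that $\sum_{j<k}t_jt_k\ge1$.

The partial products $R_k+iI_k=\prod_{j\le k}(1+it_j)$ lie in the closed first quadrant. They satisfy $R_k=R_{k-1}-t_kI_{k-1}$ and $I_k=I_{k-1}+t_kR_{k-1}$. Hence $R_k\le1$ and $I_k\le t_1+\dots+t_k$, and so

$$0=R_r=1-\sum_kt_kI_{k-1}\ge1-\sum_{j<k}t_jt_k .$$

*Step 4: choice of $\eta$.* Write the tangent to $\Lambda$ at $a$ as $u\mapsto(1-\eta u)/\kappa$. Thus

$$\kappa=\frac1{\Lambda(a)-a\Lambda'(a)}>0,\qquad \eta=-\kappa\Lambda'(a)\ge0,\qquad\text{and}\qquad \kappa=\frac{1-a\eta}{\Lambda(a)} .$$

By convexity, $\Lambda(u)+\Lambda'(u)(1/\mu-u)$ is nondecreasing in $u$. It is nonnegative at $u=0$ by Step 3, hence also at $u=a$. This says that $\eta\le\mu$.

On $J$ we have $\psi=(1-\eta A)/L$. This is nonnegative because $A<1/\mu$. It is at most $\kappa$ because $L=\Lambda(A)$ lies above the tangent. For $r=2$ the proof is complete.

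For $r>2$, write $\psi=N\sin\varphi$ with

$$N(\omega)=\frac{\sqrt{\omega^{-2}+\eta^2}}{|Q(i\omega)|},\qquad\varphi(\omega)=\theta(\omega)-\arctan(\eta\omega).$$

The phase $\varphi$ starts at $0$ and exceeds $\pi/2$ when $\theta=\pi$. So $\varphi(\omega_*)=\pi/2$ for some $\omega_*$ with $\omega_*^2\in J$. Since $N$ is decreasing, all $\omega\ge\omega_*$ satisfy $|\psi(\omega)|\le N(\omega_*)=\psi(\omega_*)\le\kappa$. ∎

A polynomial or matrix is *Hurwitz* if all its roots or eigenvalues have negative real part.

**Lemma 2.** *The polynomial $p_\lambda$ is Hurwitz if and only if $a\mu<1$ and $a<\lambda<\Lambda(a)$. If $a\mu<1$, $|\lambda|<\Lambda(a)$ and $\lambda\ne a$, it has no root on the imaginary axis.*

*Proof.* Let $a\mu<1$ and $|\lambda|<\Lambda(a)$. For $\omega\ne0$, Lemma 1 gives

$$\frac1\omega\operatorname{Im}\frac{(1+i\eta\omega)\,p_\lambda(i\omega)}{Q(i\omega)}=1-a\eta-\lambda\psi(\omega)>0 .$$

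The only possible imaginary root is therefore $0$, which occurs when $\lambda=a$. At $\lambda=0$ exactly one root lies in the right half-plane. Since $p_a'(0)=1-a\mu>0$, one root crosses to the left as $\lambda$ increases through $a$. So $p_\lambda$ is Hurwitz for $a<\lambda<\Lambda(a)$.

Conversely, let $p_\lambda$ be Hurwitz. Its coefficients are positive, so $\lambda>a$ and $a\mu<1$. The phase of $p_\lambda(i\omega)$ increases strictly from $0$. Its imaginary part $\omega V(A-a)$ first returns to zero at $\omega_a$, so the phase there is $\pi$. By (7), $\lambda-\Lambda(a)=p_\lambda(i\omega_a)<0$. ∎

#### 3.3.2 A Lyapunov function for the coupled WTAs

Assume (6), and collect the relay units in a vector $\zeta$. Their inputs are nonnegative, so

$$\dot\zeta=F\zeta+Gx+e,\qquad\beta_1P^Ty=C\zeta,\qquad C(sI-F)^{-1}G=K/Q(s).$$

Here $F$ is Hurwitz, and $|e|$ is at most a constant times the largest relay threshold. Put

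$$q=\dot x,\qquad\Gamma=F^{-1}G,\qquad d=\zeta+\Gamma x .$$

The vector $d$ is the deviation of the relay units from their steady state at the current $x$. We have

$$\dot\zeta=Fd+e,\qquad\dot d=Fd+\Gamma q+e,\qquad C\zeta=Kx+Cd .$$

Split the input of the excitatory units into its positive and negative parts, $b+\alpha x-C\zeta=v-w$. Thus $v,w\ge0$, $v_iw_i=0$ and $q=v-x$. Define

$$\chi=x^Tw\ge0,\qquad E(x)=\tfrac12x^T(K-aI)x-b^Tx,\qquad h=\nabla E .$$

All these quantities are locally Lipschitz functions of the state. Almost everywhere in time,

$$w=q+h(x)+Cd,\qquad \dot w=\dot q-aq+CFd+Ce . \tag{9}$$

If $v_i>0$, then $w_i$ vanishes at all nearby times. Hence $v^Tw=v^T\dot w=0$. Substituting $v=q+x$ gives

$$q^Tw=-\chi,\qquad q^T\dot w=-x^T\dot w=-\dot\chi-\chi . \tag{10}$$

Take $\eta$ from Lemma 1, and evaluate $q^T(w+\eta\dot w)$ once by (9) and once by (10). The result is

$$\frac d{dt}\Big(E+\frac\eta2|q|^2+\eta\chi\Big)=-(1+\eta)\chi-\Pi(d,q)-\eta q^TCe, \tag{11}$$

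where

$$\Pi(d,q)=(1-a\eta)|q|^2+q^TC(I+\eta F)d .$$

We now check that $\Pi$ is positive in the frequency domain. For complex $q$, $\omega\neq0$ and $d=(i\omega I-F)^{-1}\Gamma q$,

$$Cd=\frac{1/Q(i\omega)-1}{i\omega}\,Kq,\qquad CFd=\frac{Kq}{Q(i\omega)} .$$

The matrix $K$ is symmetric and nonnegative, so $\|K\|=\lambda_{\max}(K)$ by the Perron–Frobenius theorem. By Lemma 1, the Hermitian extension of $\Pi$ satisfies

$$\Pi(d,q)=(1-a\eta)|q|^2-\psi(\omega)\,q^*Kq\ \ge\ (1-a\eta)\Big(1-\frac{\lambda_{\max}(K)}{\Lambda(a)}\Big)|q|^2 .$$

The constant on the right is positive, and the bound extends to $\omega=0$ by continuity. The Kalman–Yakubovich–Popov lemma provides a symmetric $S$ and $\varepsilon_0>0$ such that

$$2d^TS(Fd+\Gamma q)\le\Pi(d,q)-\varepsilon_0(|d|^2+|q|^2)\quad\text{for all real }d,q .$$

Setting $q=0$ shows that $SF+F^TS$ is negative definite. As $F$ is Hurwitz, $S$ is positive definite. Put

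$$\Phi=E+\frac\eta2|q|^2+\eta\chi+d^TSd,\qquad D=\chi+|q|^2+|d|^2 .$$

Add the derivative of $d^TSd$ to (11), and bound the terms containing $e$ by Young's inequality. This gives constants $\varepsilon,c_0>0$, independent of the thresholds, with

$$\dot\Phi\le-\varepsilon D+c_0|e|^2 . \tag{12}$$

Both $\Phi$ and $D$ have compact sublevel sets in the orthant. To see this, let $\gamma=\min_iK_{ii}-a>0$, so that $x^T(K-aI)x\ge\gamma|x|^2$ for $x\ge0$. For $\Phi$, use $\Phi\ge E+d^TSd$. For $D$, multiply the first equation of (9) by $x^T$ to obtain

$$\gamma|x|^2\le\chi+|x|\,(|q|+|b|+|Cd|).$$

The zeros of $D$ are exactly the equilibria of the circuit with zero relay thresholds.

#### 3.3.3 Convergence of every trajectory

Assume (6) and zero relay thresholds, so that $e=0$. By (12), each trajectory is bounded, $\Phi$ decreases to a limit $\Phi_\infty$, and $D$ is integrable. Since $D$ is uniformly continuous in time, $D\to0$. Every limit point is thus an equilibrium with $E=\Phi_\infty$.

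Equilibria need not be isolated. To obtain a single limit we use an error bound, in the manner of Luo and Tseng (1993). For $\sigma\subset\{1,\dots,n\}$ consider the polyhedron

$$\mathcal E_\sigma=\{x\ge0:\ h(x)\ge0,\ \ h_i(x)=0\ (i\in\sigma),\ \ x_i=0\ (i\notin\sigma)\}.$$

The function $E$ is constant on $\mathcal E_\sigma$, because $h(x)^T(x'-x)=0$ for any two of its points.

At time $t$ take $\sigma=\{i:w_i(t)=0\}$. For $i\notin\sigma$ we have $x_i=-q_i$. Together with (9), this shows that $x(t)$ violates the constraints of $\mathcal E_\sigma$ by at most $O(|q|+|d|)$.

After some time, only sets $\sigma$ that recur at arbitrarily late times appear. For each of these, $\mathcal E_\sigma$ contains a limit point of $x(t)$, so it is nonempty and $E=\Phi_\infty$ on it. Hoffman's bound gives $x^*\in\mathcal E_\sigma$ with $|x-x^*|=O(|q|+|d|)$. Using (9) and $w^Tx^*=0$,

$$E(x)-\Phi_\infty=h(x)^T(x-x^*)+O(|x-x^*|^2)=\chi+O(|q|^2+|d|^2).$$

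Hence $\Phi-\Phi_\infty=O(D)$ for large $t$. By (12), $\Phi-\Phi_\infty$ decays exponentially, and so does $\int_t^\infty D$. The velocity $(q,Fd)$ is $O(\sqrt D)$. The Cauchy–Schwarz inequality on unit time intervals now shows that the remaining length of the trajectory decays exponentially.

So (6) implies that every trajectory converges exponentially to an equilibrium.

#### 3.3.4 Necessity of the bounds

Let the relay thresholds be zero, and suppose that all trajectories converge for all inputs. Given $\phi\ge0$ and a nonnegative solution of (3), set

$$b=\phi,\qquad x=X\phi,\qquad z_j=\beta_2Z_jP\phi,\qquad y=\beta_2Z_rBP\phi .$$

This solves (2) in two cases:

- $\phi$ is a nonnegative eigenvector of $K$ for $\lambda=\lambda_{\max}(K)$. Here we use the positive homogeneity of $f$.
- $\phi$ is the $i$th coordinate vector and $\lambda=K_{ii}$. The other excitatory units then receive nonpositive input and stay at zero.

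For each of these $\lambda$, all nonnegative solutions of (3) must therefore converge. System (3) has an equilibrium only if $\lambda>a$. The equilibrium is then unique, with $X=1/(\lambda-a)$, and the system is affine near it.

If $p_\lambda$ were not Hurwitz, every convergent solution would eventually lie in the stable subspace of this equilibrium, which is a proper affine subspace. The initial states of such solutions form a null set (Appendix), a contradiction. So $p_\lambda$ is Hurwitz for $\lambda=\lambda_{\max}(K)$ and for every $\lambda=K_{ii}$. Lemma 2 gives (6).

#### 3.3.5 Selection of winners, and positive thresholds

Let $K_\sigma$ denote the principal submatrix of $K$ on a set $\sigma$. Call $b$ *generic* if every equilibrium at zero relay thresholds has the following property: with $\sigma=\{i:x_i>0\}$, the matrix $K_\sigma-aI$ is invertible and $h_i>0$ for all $i\notin\sigma$.

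An equilibrium satisfies $(K_\sigma-aI)x_\sigma=b_\sigma$, so each way of violating this property imposes a nontrivial linear equation on $b$. All inputs outside finitely many hyperplanes are therefore generic. A generic input has finitely many equilibria.

Assume (6) and fix a generic $b$. Below, $p$ ranges over the equilibria at zero relay thresholds.

*Every trajectory stays near one $p$ after some time.* At $p$ the input to the excitatory units is $x-h$, which has no zero entry. Choose disjoint closed balls of radius $R$ about the points $p$. Take $R$ so small that each rectifier input and each activity that is nonzero at $p$ stays bounded away from zero in its ball.

On the shells between radii $R/2$ and $R$, the function $D$ has a positive lower bound. For thresholds at most $1$, the speed there has an upper bound. So any crossing of a shell has $\frac\varepsilon2\int D\,dt\ge\Delta$, for a fixed $\Delta>0$.

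Choose inner balls, of radius less than $R/2$, on which $|\Phi-\Phi(p)|<\Delta/4$. Outside them $D$ has a positive lower bound, because its sublevel sets are compact. By (12) there is $T_0>0$ such that $\dot\Phi\le-\varepsilon D/2$ outside the inner balls whenever all relay thresholds are at most $T_0$.

Since $\Phi$ is bounded below, each trajectory visits the inner balls at arbitrarily late times. Consider an excursion from the inner ball of $p$ to the next inner ball visited, that of $p'$. If it leaves the large ball of $p$, then $\Phi(p')\le\Phi(p)-\Delta/2$. Otherwise $p'=p$. Only finitely many excursions of the first kind can occur, so the trajectory eventually remains in one large ball.

*The dynamics then becomes affine.* Decrease $T_0$ so that relay units active at $p$ stay above threshold throughout its large ball. Call a unit silent if it is zero at $p$. Silent excitatory units obey $\dot x_i=-x_i$ in the ball. A silent relay unit receives input only from silent units, so by induction along the chain its input tends to zero. It is eventually off if its threshold is positive, and it is linear if its threshold is zero.

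From some time on, the trajectory therefore solves an affine system determined by $p$ and the thresholds. The matrix of this system is block triangular. The block of silent units is triangular with diagonal entries $-1$ and $-1/\tau_j$, and the other diagonal block does not depend on the thresholds. The spectrum is thus the same as at zero thresholds.

Let $\sigma$ be the set of excitatory units active at $p$. Eliminating the relay variables shows that the eigenvalues in the closed right half-plane are the zeros there of

$$\det\big((s-a)I+K_\sigma/Q(s)\big).$$

These are the roots there of the polynomials $p_\lambda$, with $\lambda$ an eigenvalue of $K_\sigma$. Each such $\lambda$ satisfies $|\lambda|<\Lambda(a)$ and $\lambda\ne a$. By Lemma 2, the affine system has no imaginary eigenvalue, and it is stable exactly when $K_\sigma-aI$ is positive definite.

A bounded solution of such a system lies in its stable affine subspace and converges exponentially. Its limit has active set $\sigma$. If $K_\sigma-aI$ is not positive definite, that subspace is proper, and the corresponding initial states form a null set.

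*Pairs of winners.* Put $k_{ml}=\beta_1\beta_2B_{ml}$. Two distinct units $i,j$ in modules $m,l$ give the principal minor

$$\det(K_{\{i,j\}}-aI)=(k_{mm}-a)(k_{ll}-a)-k_{ml}^2 .$$

This is negative when $m=l$. Whenever it is nonpositive, $i$ and $j$ cannot both belong to a set $\sigma$ with $K_\sigma-aI$ positive definite.

Suppose instead that it is positive. Take $\sigma=\{i,j\}$, $b_\sigma=(K_\sigma-aI)(1,1)^T$, and all other inputs equal to $-1$. At zero relay thresholds, $x_i=x_j=1$ then gives an equilibrium with active set $\sigma$. It is asymptotically stable by the computation above, and it persists under small changes of $b$.

#### 3.3.6 Summary of boundary conditions

Sections 3.3.1–3.3.4 prove the main result.

**Theorem 1.** *Consider the circuit (2) with $\alpha>1$, symmetric nonnegative $B$, $r\ge2$, and zero relay thresholds. Every nonnegative trajectory converges for every constant input if and only if*

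$$(\alpha-1)\sum_j\tau_j<1,\qquad\alpha-1<\min_iK_{ii},\qquad\lambda_{\max}(K)<\Lambda(\alpha-1),$$

*with $\Lambda$ given by (4). Each trajectory then converges exponentially. For $r=2$ and $\tau_1=\tau_2=1$, the conditions are*

$$\alpha<\tfrac32,\qquad\alpha-1<\min_iK_{ii},\qquad\lambda_{\max}(K)<2(2-\alpha)^2 .$$

Section 3.3.5 proves the second result.

**Theorem 2.** *Consider the circuit (2) with $\alpha>1$, symmetric nonnegative $B$ and $r\geq 2$. Assume (6), and let $b$ be generic. There is $T_0>0$, depending on $b$ and on the circuit, such that the following hold whenever all relay thresholds lie in $[0,T_0]$.*

1. *Every nonnegative trajectory converges exponentially.*
2. *For almost every initial state, the set $\sigma$ of excitatory units active in the limit is empty or has $K_\sigma-aI$ positive definite. For these initial states each module has at most one winner, and distinct modules $m,l$ do not both have a winner if*

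$$(k_{mm}-a)(k_{ll}-a)\le k_{ml}^2 . \tag{13}$$

*If (13) fails, then at zero relay thresholds an open set of inputs has an asymptotically stable equilibrium with winners in both modules.*

### 3.4 Coupling many WTAs

Let each module have $n_0$ excitatory units and zero relay thresholds. Couple the modules with weight $\beta_4$ along an undirected graph that has at least one edge. Let $\rho$ be the largest eigenvalue of its adjacency matrix, and put $k=\beta_1\beta_2\beta_3$ and $c=\beta_1\beta_2\beta_4$. Since $PP^T=n_0I$,

$$\lambda_{\max}(K)=n_0(k+\rho c).$$

We ask that all trajectories converge, and that neighboring modules exclude each other in the sense of Theorem 2. For the original circuit with equal time constants, this holds if and only if

$$1<\alpha<\tfrac32,\qquad\alpha-1<k\le\alpha-1+c,\qquad n_0(k+\rho c)<2(2-\alpha)^2 . \tag{14}$$

These are the exact bounds that replace (1). For a general chain, the first condition becomes $0<a\mu<1$ and the last bound becomes $\Lambda(a)$.

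Suitable weights therefore exist if and only if $a\mu<1$ and $n_0a<\Lambda(a)$, whatever the graph. Necessity follows from $k>a$. For sufficiency, take $k=a+c$ with $c$ small. The size of a module is limited, but the number of modules is not.

There is a cost in amplification. A winner settles at $b_i/(k-a)$, and the bounds force

$$\frac1{k-a}>\frac{1+\rho}{\Lambda(a)/n_0-a}.$$

The amplification must thus grow at least linearly with $\rho$.

### 3.5 Numerical examples

The following values are computed from the bounds, with $r=2$, unit time constants and zero relay thresholds.

*Conditions (1) do not ensure stability.* The parameters $\alpha=1.6$, $\beta_1=\beta_2=3$, $\beta_3=\beta_4=0.09$ satisfy (1). Here $a\mu=1.2$, so no $p_\lambda$ is Hurwitz. For a generic input with a positive entry, every equilibrium has an active unit. The eigenvalue computation and null-set argument of Section 3.3.5 then show that almost no trajectory converges.

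*They do not ensure hard competition.* Take two one-unit modules with $\alpha=1.2$, $\beta_1=2$, $\beta_2=3$, $\beta_3=0.1$ and $\beta_4=0.01$. Both (1) and (6) hold. But $c=0.06$ is less than $k-a=0.4$, so two winners can coexist stably.

*They miss the dependence on size.* Raising $\beta_4$ to $0.1$ and using two units per module gives the first network simulated by Rutishauser et al. (2012). Now $\lambda_{\max}(K)=2.4$ exceeds $\Lambda=1.28$, so some trajectories do not converge when all inputs are equal and positive. These are special trajectories, and they do not conflict with the runs shown there.

*They are not necessary.* Take $\alpha=1.2$, $k=0.22$, $c=0.03$ and $n_0=3$. On any graph of maximum degree at most six, however large, $n_0(k+\rho c)\le1.2$ and (14) holds. Conditions (1) would require $k>0.36$.

## 4 Discussion

Long-range excitation of inhibitory units can sustain competition among any number of modules, as Rutishauser et al. (2012) proposed. The exact bounds show what this requires. The inhibitory pathway must be fast compared with the growth rate $\alpha-1$ of an uninhibited unit. Remote inhibition must be strong enough to exclude a second winner. The collective gain must also stay below the value at which one loop would oscillate.

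Several ingredients come from earlier work. The energy $E$, and the role of positive definite submatrices in selecting active sets, are due to Hahnloser et al. (2003). The term $\frac12|q|^2+\chi$ is the rectifier case of the generalized kinetic energy of Seung et al. (1998). Retnaraj et al. (2026) use that energy to prove global exponential stability under diagonal stability, a hypothesis that requires $\alpha<1$ here. Identity (11) combines multipliers of the types introduced by Popov (1961) and by Zames and Falb (1968); see Richardson, Turner and Gunn (2023) for versions adapted to rectifiers.

Sufficient frequency criteria for networks with several equilibria were given by Noldus, Vingerhoeds and Loccufier (1994) and by Danciu and Răsvan (2000). Marcus and Westervelt (1989) obtained spectral conditions for delayed symmetric networks by linearization. For one nonlinearity and one equilibrium, linear stability tests are known to be exact for short chains of lags (Trukhan, 1968) and for slope-restricted systems of order three (Barabanov, 1988). The contribution here is an exact test for each individual multistable network of the form (2), at any size and any chain length. It rests on the convexity of the critical gain, which follows from the recursion (8).

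The results have limits. They assume symmetric coupling, the same lags on local and remote pathways, and no lateral excitation within a module. Large relay thresholds are not covered. Theorem 1 characterizes convergence of *every* trajectory; the region in which *almost every* trajectory converges may be larger, and we have not determined it.

## 5 Appendix: Standard tools

**Kalman–Yakubovich–Popov lemma, strict form** (Rantzer, 1996). Let $F$ be a real Hurwitz matrix, $\Gamma$ a real matrix, and $\Pi(d,q)$ a real quadratic form. Suppose that for some $\delta>0$ its Hermitian extension satisfies

$$\Pi\big((i\omega I-F)^{-1}\Gamma q,\;q\big)\ge\delta|q|^2$$

for all real $\omega$ and complex $q$. Then there are a real symmetric $S$ and $\varepsilon_0>0$ such that

$$2d^TS(Fd+\Gamma q)\le\Pi(d,q)-\varepsilon_0(|d|^2+|q|^2)$$

for all real $d,q$. Controllability is not required.

**Hoffman's bound** (Hoffman, 1952). Suppose a finite system of linear equations and inequalities has a solution. Then the distance from any point to the solution set is at most a constant times the largest constraint violation at that point. The constant depends only on the system.

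**Null sets.** For a globally Lipschitz vector field, the initial states whose trajectories eventually remain in a given proper affine subspace form a set of Lebesgue measure zero. Indeed, they lie in the union of the images of that subspace under the flow maps at times $-1,-2,\dots$. These maps are Lipschitz, so they preserve null sets.
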